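# Exact Marginal Best Responses at a Geometric Rate

Claude

*Autonomous unpublished manuscript*

JEL Classification: C72, C73, C63, D83

Keywords: learning, games, consistency, approachability, query complexity

Abstract: A distribution of play has Fudenberg and Levine's exact marginal best-response property if each player earns precisely the payoff of a best response to his opponents' marginal. We ask how much experience is needed to find such a distribution if past periods may be reweighted. With $d$ actions in total, we give a rule whose error after $T$ periods is at most $2e^{-2T/(5d)}$ in every environment. The exponent is optimal up to a constant factor. The target is not convex, and the same order of periods suffices for every approachable set, convex or not. In games with rational payoffs, an exact solution can be found with polynomially many queries or bits of communication. The bounds concern information and not running time.

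## 1. Introduction

A theory of learning can be used in two ways. It predicts where play will go if we wait. It also shows that some outcomes can be discovered from experience by people who never see the whole game. For the second purpose the time average has no special status. Someone who wants to find a distribution of play with a given property is free to run experiments, and to decide afterwards how much weight each deserves. This paper asks how much that freedom is worth.

We take the property from Fudenberg and Levine (1995). They observe that cautious fictitious play gives a two-sided guarantee. In the long run a player earns not much less than a best response to the empirical distribution, and also not much more. The limiting condition is their *exact marginal best-response property*. Viossat and Zapechelnyuk (2013) call the distributions that satisfy it the reduced Hannan set. This set contains the Nash equilibria and is contained in the coarse correlated equilibria. Suitably tuned, exponential fictitious play comes within order $T^{-1/2}$ of the condition in $T$ periods. (On the lower side of the guarantee, see also Gofer and Mansour (2016).)

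If only the first half of the guarantee is wanted, reweighting is known to help enormously. Coarse correlated and correlated equilibria form convex sets. The cutting plane algorithms of Papadimitriou and Roughgarden (2008) and Jiang and Leyton-Brown (2015) find them with a number of expected payoff evaluations that is polynomial in the number of digits required.

The second half of the guarantee destroys convexity. In the Battle of the Sexes each pure equilibrium is exact, but a coin toss between them is not. The target is a union of convex pieces, one for each profile of best responses. There are exponentially many pieces, and any particular one may be empty.

The closest work shows that this difficulty is real. Anagnostides and Zheng (2026) study these distributions under the name of information-value-free coarse correlated equilibria. Their Theorem 4.2 shows that in succinct games, even with two actions per player, computing one to exponential precision is at least as hard as the P-matrix linear complementarity problem, for which no polynomial algorithm is known. We know of no earlier bound on the number of *observations* that is polynomial in both the total number of actions $d$ and the number of digits $\log(1/\varepsilon)$.

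Our main result is that $O(d\log(1/\varepsilon))$ periods suffice in every environment. The convex, one-sided problem already requires this many when $\varepsilon$ is small, so exactness costs only a constant factor in information. The reason has little to do with regret. Suppose any rule at all can steer the time average of $d$ statistics to a closed set. Then another rule gets within $\varepsilon$ of that set by reweighting $O(d\log(1/\varepsilon))$ periods.

In games it follows that exact marginal best responses can be found with polynomial communication. This is also true of correlated equilibrium, while Nash equilibrium requires communication exponential in the number of players (Hart and Mansour (2010), Babichenko and Rubinstein (2017)). It also follows that, for games with efficiently computable expected payoffs, no black-box reduction can strengthen the Anagnostides–Zheng theorem to hardness for the class CLS. The situation resembles that of contraction maps in Chen, Li and Yannakakis (2024), who obtained a polynomial query bound without a polynomial algorithm.

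Our rule builds on the center of gravity method of Levin (1965) and Newman (1965), and on Blackwell's (1956) idea of steering by a normal to the target. Exponentially tilted distributions on convex bodies are also familiar in convex optimization (Kalai and Vempala (2006), Bubeck and Eldan (2015)). The new step is to choose the tilt by minimizing its total mass *over the nonconvex target*. This makes the center of gravity itself a normal to the target, so that the two classical methods prescribe the same move.

Unlike cautious fictitious play, the rule is coordinated: it uses the observations of all players. It also solves a nonconvex minimization problem each period, and we make no claim that this can be done quickly.

## 2. The Model

There are $N$ agents. Agent $i$ chooses from a nonempty compact convex set $X_i$ of finite dimension, and we put

$$d=\sum_i(\dim X_i+1).$$

In the leading case $X_i=\Delta(A_i)$ is the set of mixed actions over a finite set $A_i$, and $d=\sum_i|A_i|$. In an extensive form game with perfect recall we may take $X_i$ to be the set of realization plans. Then $d$ is at most the total number of sequences.

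In period $t$ a *rule* selects a profile $x^t=(x_1^t,\dots,x_N^t)$ as a function of the history. The *environment* sees $x^t$ and reveals an affine payoff function $g_i^t:X_i\to[0,1]$ for each agent. Nothing else is assumed about the environment. Agent $i$'s *regret* is the affine function

$$r_i^t(\xi)=g_i^t(\xi)-g_i^t(x_i^t),\qquad \xi\in X_i .$$

A *weighting* of a history of length $T$ is a probability vector $(\lambda_1,\dots,\lambda_T)$.

**Definition 2.1:** A weighting is *$\varepsilon$-exact* if for every agent $i$

$$\Big|\max_{\xi\in X_i}\sum_t\lambda_t r_i^t(\xi)\Big|\le\varepsilon .$$

The weights are chosen after the fact, but the same weights must serve all agents. With equal weights, an environment that tosses coins forces an error of order $T^{-1/2}$.

It helps to restate the definition geometrically. Let $E_i$ be the space of affine functions on $X_i$ with the supremum norm. Give $E=\prod_iE_i$ the maximum of these norms. Then $E$ has dimension $d$, and $r^t=(r_i^t)_i$ has norm at most one. Define

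$$Z_i=\{\phi\in E_i:\max_{X_i}\phi=0\},\qquad Z^{\rm ex}=\prod_i Z_i .$$

The distance from $\phi\in E$ to $Z^{\rm ex}$ is $\max_i|\max_{X_i}\phi_i|$. Indeed, the maximum is 1-Lipschitz, and we can reach $Z_i$ by subtracting a constant. So an $\varepsilon$-exact weighting exists if and only if the convex hull of $r^1,\dots,r^T$ comes within $\varepsilon$ of $Z^{\rm ex}$.

By a *cone* we mean a nonempty set closed under multiplication by nonnegative scalars. It need not be convex. The set $Z^{\rm ex}$ is a closed cone.

**Definition 2.2:** A linear functional $y$ is *normal* to a closed set $Z$ at $z\in Z$ if there is a $c>0$ such that

$$y(z'-z)\le c\|z'-z\|^2\qquad\text{for all }z'\in Z .$$

These are the usual proximal normals. The zero functional is always normal.

## 3. The Tilted Centroid Rule

**Proposition 3.1:** There is a rule such that, for every environment and every $T\ge1$, the first $T$ periods have an $\varepsilon$-exact weighting with

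$$\varepsilon=2e^{-2T/(5d)} .$$

We first study an auxiliary problem, which will be used again in the next section. Let $Z$ be any closed cone in any normed space $E$ of dimension $d$. In period $t$ we name a functional $y_t$ that is normal to $Z$ at some point. An opponent replies with a vector $v_t$ satisfying

$$\|v_t\|\le1,\qquad y_t(v_t)\le0. \tag{3.1}$$

Let $\delta_t$ be the distance between $Z$ and the convex hull of $v_1,\dots,v_t$. It is nonincreasing in $t$, and it is at most one because $0\in Z$.

Let $B$ be the unit ball of the dual space, with Lebesgue measure normalized so that $B$ has volume one. Define

$$Y_t=\{y\in B: y(v_s)\ge0\text{ for all }s\le t\},\qquad F_t(z)=\int_{Y_t}e^{-y(z)}\,dy,$$

with $Y_0=B$. The *tilted centroid rule* picks

$$z_t\in\arg\min_{z\in Z}F_t(z),\qquad y_{t+1}=\frac1{F_t(z_t)}\int_{Y_t}y\,e^{-y(z_t)}\,dy. \tag{3.2}$$

If $\delta_t=0$ at some date, it names the zero functional from then on.

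By the symmetry of $B$ we have $F_0(z)=\int_B\cosh y(z)\,dy$. Hence $F_0(z)\ge F_0(0)=1$, and $F_0(z)\to\infty$ as $\|z\|\to\infty$. The first lemma shows that $F_t$ is not small anywhere on $Z$ unless we are nearly done.

**Lemma 3.2:** Suppose $t\ge1$ and $\delta_t>0$, and put $\rho=\delta_t/(1+\delta_t)$. Then for all $z\in Z$

$$F_t(z)\ge\rho^dF_0(\rho z)\ge\rho^d .$$

In particular, the minimum in (3.2) is attained and is positive.

*Proof:* Let $H$ be the convex hull of $v_1,\dots,v_t$, and fix $z\in Z$. The ray through $z$ lies in $Z$. So the convex set $\{v-\lambda z:v\in H,\ \lambda\ge0\}$ misses the open ball of radius $\delta_t$ about the origin. By separation there is a functional $y^0$ of norm one that is at least $\delta_t$ on this set. Taking $\lambda=0$ and $\lambda\to\infty$ gives

$$y^0(v_s)\ge\delta_t\quad(s\le t),\qquad y^0(z)\le0 .$$

For $w\in\rho B$, the functional $(1-\rho)y^0+w$ lies in $B$. Its value at each $v_s$ is at least $(1-\rho)\delta_t-\rho=0$, so it lies in $Y_t$. Therefore

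$$F_t(z)\ge e^{-(1-\rho)y^0(z)}\int_{\rho B}e^{-w(z)}\,dw\ge\rho^dF_0(\rho z).$$

The minimum is attained because $F_t$ is continuous, $Z$ is closed, and the right side tends to infinity with $\|z\|$. ❑

**Lemma 3.3:** The functional $y_{t+1}$ in (3.2) is normal to $Z$ at $z_t$.

*Proof:* The function $F_t$ is smooth, and its derivative at $z_t$ is $-F_t(z_t)\,y_{t+1}$. By minimality and Taylor's theorem, there is a constant $C$ such that

$$0\le F_t(z')-F_t(z_t)\le-F_t(z_t)\,y_{t+1}(z'-z_t)+C\|z'-z_t\|^2$$

for all $z'\in Z$ within distance one of $z_t$. Dividing by $F_t(z_t)$ gives the required inequality for these $z'$. For more distant $z'$ it holds with $c=1$, since $y_{t+1}\in B$. ❑

We use one result from convex geometry. *If a probability distribution on $\mathbb R^d$ has a log-concave density, then every closed half-space containing its mean has probability at least $1/e$.* This is Grünbaum's (1960) inequality, in the form given by Lovász and Vempala (2007, Lemma 5.12).

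**Lemma 3.4:** Against any replies satisfying (3.1), the tilted centroid rule gives $\delta_T\le2e^{-2T/(5d)}$ for all $T\ge1$.

*Proof:* We may assume $\delta_T>0$. Then (3.2) is in force through date $T$, and none of $v_1,\dots,v_T$ is zero.

Fix $t<T$. The density proportional to $e^{-y(z_t)}$ on the convex set $Y_t$ is log-concave, with mean $y_{t+1}$. By (3.1), the half-space $\{y:y(v_{t+1})\le0\}$ contains this mean. Passing from $Y_t$ to $Y_{t+1}$ removes that half-space, apart from its boundary, which is a null set. Hence

$$F_{t+1}(z_{t+1})\le F_{t+1}(z_t)\le(1-1/e)F_t(z_t). \tag{3.3}$$

Since $F_0(z_0)=1$ and $\delta_T\le1$, Lemma 3.2 gives

$$(\delta_T/2)^d\le F_T(z_T)\le(1-1/e)^T .$$

Finally, $1-1/e<e^{-2/5}$. ❑

It remains to show that the agents can force the environment to obey (3.1).

**Lemma 3.5:** If $y$ is normal to $Z^{\rm ex}$ at some point $z$, there are $x_i\in X_i$ and real numbers $\alpha_i$, of either sign, such that

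$$y(\phi)=\sum_i\alpha_i\phi_i(x_i)\qquad\text{for all }\phi\in E .$$

*Proof:* Varying only the $i$th component shows that the restriction $y^{(i)}$ of $y$ to $E_i$ is normal to $Z_i$ at $z_i$. If $y^{(i)}=0$, take $\alpha_i=0$ and any $x_i$.

Otherwise, give $E_i$ a Euclidean structure and regard $y^{(i)}$ as a vector. Changing the norm only changes the constant $c$ in Definition 2.2. That definition then says that $Z_i$ misses the open ball $D$ which has center $z_i+y^{(i)}/(2c)$ and has $z_i$ on its boundary.

Now $Z_i$ is the boundary of the closed convex cone $C_i=\{\phi:\phi\le0\text{ on }X_i\}$. Since $D$ is connected, it is either disjoint from $C_i$ or contained in it.

- In the first case, a hyperplane separating $D$ from $C_i$ passes through $z_i$ and is tangent to $D$ there. So $y^{(i)}$ is maximized over $C_i$ at $z_i$.
- In the second case, a hyperplane supporting $C_i$ at $z_i$ is tangent to $D$ there. So $-y^{(i)}$ is maximized over $C_i$ at $z_i$.

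In either case one of $\pm y^{(i)}$ is bounded above on $C_i$, and so belongs to its polar cone.

The functionals $\phi\mapsto\alpha\phi(x)$ with $\alpha\ge0$ and $x\in X_i$ form a convex cone. It is closed, because it is generated by a compact set whose elements all take the value one at the constant function one. Its polar is $C_i$, so by the bipolar theorem it is itself the polar of $C_i$. ❑

*Proof of Proposition 3.1:* Run the tilted centroid rule with $Z=Z^{\rm ex}$. When it names $y_t$, play the profile $x^t$ given by Lemma 3.5, and take $v_t=r^t$. Whatever the environment does, $r_i^t(x_i^t)=0$ for every $i$. Thus $y_t(r^t)=0$ and (3.1) holds. The conclusion follows from Lemma 3.4. ❑

With finitely many actions, Lemma 3.5 says that the coordinates of $y^{(i)}$ all have the same sign, and agent $i$ plays in proportion to their absolute values. With a positive sign, this is the device behind the regret matching of Hart and Mas-Colell (2000). A negative sign belongs to an agent who is in danger of earning too much. The same device works for him because it makes $y_t(r^t)$ exactly zero.

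We can now see why both the tilt and the minimization are there. The ordinary centroid of $Y_t$ would give a good cut, but there may be no action that enforces it. Blackwell's normal can be enforced, but it may cut off almost nothing. The first order condition for $z_t$ makes the two coincide. The minimizer may jump among exponentially many pieces of $Z$, but by the first inequality in (3.3) no jump undoes earlier progress.

The rate cannot be improved, even if we drop the requirement that nobody earn too much. The proof is the standard bisection argument of Nemirovski and Yudin (1983).

**Proposition 3.6:** Suppose each agent has two actions, so that $d=2N$. For every rule there is an environment in which, under every weighting of the first $T$ periods, some agent has maximum regret at least $2^{-\lceil T/N\rceil}/(2N)$. Hence $\varepsilon$-exactness requires

$$T\ge N\log_2\frac1{4N\varepsilon}.$$

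*Proof:* Identify $X_i$ with $[0,1]$. The environment keeps an interval for each agent, initially $[0,1]$, and visits the agents in rotation. Agents not being visited have payoff function zero.

Suppose $i$ is visited in period $t$. If $x_i^t$ is at most the midpoint of his interval, the environment sets $g_i^t(\xi)=\xi$ and keeps the upper half. Otherwise it sets $g_i^t(\xi)=1-\xi$ and keeps the lower half.

Let $\theta_j$ be the midpoint of agent $j$'s interval after $T$ periods. If $i$ was visited in period $t\le T$, then

$$\sum_jr_j^t(\theta_j)=|\theta_i-x_i^t|\ge2^{-\lceil T/N\rceil-1}.$$

The same bound holds for any weighted average over $t$, and some agent accounts for at least a fraction $1/N$ of it. ❑

For $\varepsilon\le(4N)^{-2}$, the number of periods needed in this case is therefore $\Theta(d\log(1/\varepsilon))$.

## 4. Approachable Sets

Exactness is only one of the long-run guarantees that a learning rule might offer. We now show that every such guarantee about finitely many time averages can be accelerated.

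Let $\mathcal X$ be any nonempty set of actions. For each $x\in\mathcal X$, let $V(x)$ be a nonempty subset of the unit ball of a normed space $E$ of dimension $d$. Each period a rule chooses $x$, and the environment chooses $v\in V(x)$. In Blackwell's model $x$ is a mixed action and $V(x)$ is the set of possible expected payoff vectors.

**Definition 4.1:** A closed set $Z\subset E$ is *approachable* if some rule makes the distance from $(v_1+\dots+v_t)/t$ to $Z$ tend to zero, uniformly over environments.

**Proposition 4.1:** Let $Z$ be approachable and $0<\varepsilon<1$. There is a rule such that, in every environment, some convex combination of the first

$$T=\Big\lceil\tfrac52(d+1)\ln\frac{16}\varepsilon\Big\rceil$$

payoff vectors is within $\varepsilon$ of $Z$.

The bound does not depend on the shape of $Z$ or on the norm. To prove it, we pass to a subset of $Z$ whose normals can be enforced. This step is a form of the theorem of Hou (1971) and Spinat (2002) that every approachable set contains a set satisfying Blackwell's condition. We prove the version that we need.

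Fix a rule that approaches $Z$. Let $L$ be the set of limits of time averages along sequences of histories that are consistent with this rule and have lengths tending to infinity. Then $L$ is a nonempty compact subset of the unit ball, and $L\subset Z$ by uniformity. Put

$$\hat L=\{\lambda(z,1):\lambda\ge0,\ z\in L\}.$$

This is a closed cone in $E\times\mathbb R$, which we give the norm $\max(\|v\|,|s|)$. For a functional $y$ on $E$, write

$$\operatorname{val}(y)=\inf_{x}\sup_{v\in V(x)}y(v).$$

**Lemma 4.2:** If the functional $(v,s)\mapsto y(v)+bs$ is normal to $\hat L$ at some point, then $\operatorname{val}(y)+b\le0$.

*Proof:* We first show that for each $z\in L$ and $\tau\in(0,1)$ there is a $w$ with

$$\|w\|\le1,\qquad y(w)\ge\operatorname{val}(y),\qquad z+\tau(w-z)\in L. \tag{4.1}$$

Take histories of lengths $t_k\to\infty$ whose averages tend to $z$. Continue the $k$th for $\lceil\tau t_k/(1-\tau)\rceil$ more periods under the rule, letting the environment always choose $v$ with $y(v)\ge\operatorname{val}(y)-1/k$. Along a subsequence the averages of the added vectors converge. Their limit $w$ satisfies (4.1).

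Suppose the functional is normal at $\lambda(z,1)$ with $\lambda>0$. Varying $\lambda$ in both directions shows that $y(z)+b=0$. Comparing with the point $\lambda(z+\tau(w-z),1)$ gives

$$\lambda\tau\,y(w-z)\le4c\lambda^2\tau^2 .$$

Hence $\operatorname{val}(y)\le y(z)+4c\lambda\tau$. Letting $\tau\to0$ gives the result.

Suppose instead that it is normal at the origin. Comparing with $\lambda(z,1)$ as $\lambda\to0$ shows that $y(z)+b\le0$ for all $z\in L$. Take $z$ to maximize $y$ on $L$. Then (4.1) gives $\operatorname{val}(y)\le y(w)\le y(z)\le-b$. ❑

*Proof of Proposition 4.1:* Put $\eta=\varepsilon/4$ and run the tilted centroid rule on $\hat L$. Suppose it names $\hat y_t$. By Lemma 4.2 there is an action $x$ with $\hat y_t(v,1)\le\eta\|\hat y_t\|$ for all $v\in V(x)$. (If $\hat y_t=0$, any action will do.) Play this action and observe $v_t$.

Choose a unit vector $e_t$ with $\hat y_t(e_t)=\|\hat y_t\|$, and give the rule the reply

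$$\frac{(v_t,1)-\eta e_t}{1+\eta}.$$

This satisfies (3.1). By Lemma 3.4, some convex combination of the first $T$ replies is within $\varepsilon/8$ of $\hat L$.

Let $\bar v$ be the same combination of the $v_t$. Then $(\bar v,1)$ is within $\eta+(1+\eta)\varepsilon/8\le\varepsilon/2$ of some $\lambda(z,1)$ with $z\in L$. Consequently

$$\|\bar v-z\|\le\|\bar v-\lambda z\|+|\lambda-1|\le\varepsilon .$$

❑

## 5. Learning in Games

Now let the environment be a fixed but unknown game, with finite action sets $A_i$ and payoffs $u_i$ in $[0,1]$. For a distribution $\mu$ over action profiles, define

$$r_{ia}(\mu)=u_i(a,\mu_{-i})-u_i(\mu),\qquad a\in A_i .$$

The vector $r(\mu)\in\mathbb R^d$ is linear in $\mu$.

**Definition 5.1:** A distribution $\mu$ is *$\varepsilon$-exact* if $|\max_ar_{ia}(\mu)|\le\varepsilon$ for every $i$.

For $\varepsilon=0$ this is the exact marginal best-response property. When each player has two actions, such a distribution is also a correlated equilibrium.

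A *query* is a profile $x$ of independent mixed actions. Its *answer* is the list of the $d$ expected payoffs $u_i(a,x_{-i})$. A single real number of unlimited precision can encode a whole game, so we keep track of precision.

**Proposition 5.1:** For $0<\varepsilon<1$, an $\varepsilon$-exact distribution can be found deterministically with

$$\Big\lceil\tfrac52\,d\ln\frac4\varepsilon\Big\rceil$$

queries, as a mixture of the profiles queried. The probabilities in the queries need only $\lceil\log_2(12d/\varepsilon)\rceil$ binary places. Each number in each answer may have an arbitrary error of up to $\varepsilon/6$.

*Proof:* Run the rule of Proposition 3.1. When it chooses $x^t$, round each $x_i^t$ to a mixed action $\tilde x_i^t$ with the stated number of places and with $\|x_i^t-\tilde x_i^t\|_1\le\varepsilon/6$. This can be done by rounding down all coordinates but one.

Query $\tilde x^t$, truncate the answers to $[0,1]$, and give them to the rule as the payoff functions $g_i^t$. Each coordinate of the resulting $r^t$ differs from the corresponding coordinate of $r(\tilde x^t)$ by at most two answer errors and one rounding error. So $\|r^t-r(\tilde x^t)\|\le\varepsilon/2$.

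After the stated number of periods there is an $(\varepsilon/2)$-exact weighting $\lambda$. The mixture of the product distributions $\tilde x^t$ with weights $\lambda_t$ is then $\varepsilon$-exact. ❑

In a fixed game an experiment can be repeated, so the weights can be turned into frequencies of actual play.

**Proposition 5.2:** Fix a horizon $T\ge2$. Suppose that a coordinator who does not know the game recommends a mixed action profile $x^s$ in each period $s$, and then learns the answer to $x^s$ to within $1/(6T)$. The coordinator can ensure that, for all $t\le T$ and all $i$,

$$\Big|\max_a\sum_{s\le t}r_{ia}(x^s)\Big|\le\Big\lceil\tfrac52\,d\ln(4T)\Big\rceil+2d+3 .$$

*Proof:* Spend the first $T_0=\lceil\frac52d\ln(4T)\rceil$ periods on Proposition 5.1 with $\varepsilon=1/T$. The bound is trivial for $t\le T_0$. By Carathéodory's theorem, we may keep $r(\mu)$ unchanged and assume that the resulting mixture $\mu$ has at most $d+1$ components. Call their weights $\lambda_j$.

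In the $k$th period after $T_0$, play a component $j$ that has been played fewer than $k\lambda_j$ times since $T_0$. There is one, because the counts so far sum to $k-1$. After this period the counts satisfy $n_j\le k\lambda_j+1$ and $\sum_jn_j=k$. Hence $\sum_j|n_j-k\lambda_j|\le2(d+1)$.

The cumulative regret vector is therefore within $T_0+2(d+1)$ of $k\,r(\mu)$. Each player's maximum in $k\,r(\mu)$ is within $k/T\le1$ of zero. ❑

So cumulative regret is $O(d\log T)$ on both sides, against order $\sqrt T$ for tuned exponential fictitious play. The optimistic dynamics of Daskalakis, Fishelson and Golowich (2021) give a polylogarithmic bound without coordination, but that bound is only from above.

With rational payoffs the error can be removed altogether.

**Proposition 5.3:** Suppose all payoffs are multiples of $1/Q$ for a known integer $Q\ge2$. A rational distribution with the exact marginal best-response property, supported on at most $d+1$ pure profiles, can be found deterministically with $O(d^2\log(dQ))$ exactly answered queries. All queries and answers have length polynomial in $d$ and $\log Q$. In particular, players who know only their own payoffs can agree on such a distribution by exchanging a number of bits polynomial in $d$ and $\log Q$.

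*Proof:* In Appendix A. ❑

This limits how hard the problem can be shown to be. Consider a search problem whose input is a black box. Suppose it is reduced to ours, with $d$ and $\log Q$ polynomial in its size parameter. Suppose also that polynomially many calls to the box suffice to answer one of our queries, and to decode a solution. Then Proposition 5.3 solves the search problem with polynomially many calls.

Hubáček and Yogev (2020) show that continuous local search, the problem defining CLS, requires exponentially many calls. So no reduction of this kind proves hardness for CLS, or for the larger classes PPAD and PLS.

Finally, the nearly linear dependence on the number of players in Proposition 5.1 is needed even in a fixed game.

**Proposition 5.4:** Let $\varepsilon<1/(2N)$, and allow errors of $\varepsilon/6$ in the answers. A deterministic procedure that finds an $\varepsilon$-exact distribution in every $N$-player two-action game must sometimes use at least $N/k$ queries, where $k=\lceil\log_2(6/\varepsilon)\rceil$.

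*Proof:* For a hidden profile $\theta$, let player $i$ receive one if each player $j\le i$ plays $\theta_j$, and zero otherwise. Write $p_i=u_i(\mu)$ and $p_0=1$. Deviating to $\theta_i$ gives player $i$ the payoff $p_{i-1}$. So if $\mu$ is $\varepsilon$-exact, then $p_i\ge p_{i-1}-\varepsilon$ for all $i$, and $\mu(\theta)=p_N>1/2$. Thus $\mu$ determines $\theta$.

At each query, fix the next $k$ coordinates of $\theta$, choosing for each an action to which the query gives probability at most $1/2$. Answer truthfully for the players whose coordinates are now fixed. Answer zero for the rest, whose true answers are at most $2^{-k}\le\varepsilon/6$. After fewer than $N/k$ queries, at least two values of $\theta$ remain consistent with all the answers. ❑

At $\varepsilon=1/(4N)$, the number of queries is therefore between order $N/\log N$ and order $N\log N$. We do not know whether the factor $\log(1/\varepsilon)$, which Proposition 3.6 shows to be necessary against general environments, is necessary in a fixed game.

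## 6. Appendix A: Proof of Proposition 5.3

Put

$$\varepsilon=\frac1{2\,(d+2)!\,Q^{d+3}} .$$

Proposition 5.1 gives an $\varepsilon$-exact mixture of product distributions after $O(d^2\log(dQ))$ queries. The probabilities in these queries have $b=O(d\log(dQ))$ binary places. The exact answers are thus multiples of $1/(Q2^{b(N-1)})$, and so have polynomial length. They determine the regret vector of each component.

We next make the components pure without changing the regret vector of the mixture. By Carathéodory's theorem, reduce the mixture to at most $d+1$ components. Then do the following for each player $i$ in turn:

1. Split every component into at most $|A_i|$ product distributions by conditioning on $i$'s action.
2. Query each of these distributions.
3. Use Carathéodory's theorem to return to at most $d+1$ components with the same overall regret vector.

This takes at most $d(d+1)$ further queries and no additional precision. It leaves pure profiles $s^1,\dots,s^m$, with $m\le d+1$, whose regret vectors are known, together with an $\varepsilon$-exact distribution on them.

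For each $i$, let $a_i$ be an action of maximum regret under this distribution. Consider the linear program of minimizing $\zeta$, over $\zeta\in\mathbb R$ and probability vectors $\lambda\in\mathbb R^m$, subject to

$$\sum_j\lambda_j\,Q\,r_{ia}(s^j)\le\zeta\quad\text{for all }i,a,\qquad\qquad \sum_j\lambda_j\,Q\,r_{ia_i}(s^j)\ge-\zeta\quad\text{for all }i .$$

The constraints imply $\zeta\ge0$, and the value $\zeta=Q\varepsilon$ is feasible. The feasible set contains no line, so the minimum is attained at a vertex.

There are at most $d+2$ variables, and all coefficients are integers of absolute value at most $Q$. By Cramer's rule, a positive minimum would be at least

$$\frac1{(d+2)!\,Q^{d+2}}=2Q\varepsilon .$$

The minimum is therefore zero. At an optimal vertex every regret is at most zero, and each player's regret for $a_i$ equals zero. This vertex is the required distribution.

For the statement about communication, let all players run the same deterministic procedure. Player $i$ can compute the numbers $u_i(a,x_{-i})$ from his own payoffs, and he announces them at each query. ❑
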